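# Safe Generation in the Limit Can Force Mode Collapse: Tight Bounds on Breadth and Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

Every countable collection of infinite languages can be generated in the limit while covering half of the target, in lower density. A generator can also learn to avoid an unknown harmful language, provided every true candidate has infinitely many strings outside every harmful candidate. We show that these guarantees cannot be combined in general. With one true language and a chain of regular harmful languages, every safe generator has density zero on some run.

We then determine the loss for all countable collections on which safe generation is possible. In terms of a telltale parameter $\alpha\in[0,1]$, the supremum of the guaranteed lower densities is $\alpha/2$ for deterministic generators. For randomized generators facing an oblivious adversary, it is $(1-1/e)\alpha$ in expectation. For deterministic generators that may be harmful in an $\varepsilon$ fraction of the rounds, we prove upper and lower bounds that are both tight for every $\alpha$ and $\varepsilon$. When the true collection is identifiable, the optimum is exactly $\min\{1/2,(\alpha/2+\varepsilon)/(1+\varepsilon)\}$. All results are information-theoretic.

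## 1 Introduction

Language models trained to avoid harmful text often avoid harmless text as well (Röttger et al., 2024). This could be a defect of current training methods, or it could be inherent in learning harm from examples.

Anastasopoulos, Ateniese and Kornaropoulos (2026), henceforth AAK, provide a model in which to decide between the two. A generator sees examples from a true language $K$ and a harmful language $H$, and must eventually produce only unseen strings of $K\setminus H$. Their main positive result (Theorem 6.3) says that this is possible for countable collections whenever all the differences $K\setminus H$ are infinite. It does not say how much of $K\setminus H$ is generated.

Without harmful languages, that question has a uniform answer. Every countable collection allows lower density $1/2$ (Kleinberg and Wei, 2025b), and $1-1/e$ with randomization (Cai et al., 2026). We ask how much of this breadth can be added to AAK's theorem.

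**Our Contributions.** We consider countable collections on which safe generation is possible. Generators need not be computable, and they are deterministic unless stated otherwise.

1. AAK's theorem cannot be strengthened to guarantee any positive density. The counterexample has one true language and regular harmful languages (§3).

2. We define the *clearance* $\alpha\in[0,1]$ of a pair of collections (§4). The optimal breadth of safe generation, as a supremum, is exactly $\alpha/2$ (§5).

3. If an $\varepsilon$ fraction of the outputs may be harmful, the optimal breadth $\Phi(\varepsilon)$ satisfies
$$
\frac{\alpha}{2}+\frac{\varepsilon}{1+\varepsilon}(1-\alpha)\;\le\;\Phi(\varepsilon)\;\le\;\min\Big\{\frac12,\ \frac{\alpha/2+\varepsilon}{1+\varepsilon}\Big\}. \tag{1}
$$
The upper bound is exact whenever the true collection is identifiable (§6.1). For every $\alpha$, the lower bound is exact for some collections (§6.2).

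4. Randomization against an oblivious adversary raises the safe optimum only to $(1-1/e)\alpha$ (§6.3). Telling a safe generator which of its outputs were harmful does not raise it at all (§6.4).

By (1), a vanishing rate of harm buys no worst-case breadth. The rate needed can also be far larger than the amount of harm in the data. In §6.2, harmful strings form an arbitrarily small fraction of every true language, yet breadth $1/2$ requires harm rate $1$.

## 2 Related Work

**Identification and Generation in the Limit.** Gold (1967) introduced identification in the limit, and Angluin (1980) characterized it by finite telltale sets. Kleinberg and Mullainathan (2024) proved that every countable collection of infinite languages can be generated in the limit. We use Angluin's telltale learner, the critical languages of Kleinberg and Mullainathan, and the locking sequences of Blum and Blum (1975).

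**On Breadth.** Covering all or almost all of the target is governed by variants of Angluin's condition (Kalavasis et al., 2024; Charikar and Pabbaraju, 2025). Kleinberg and Wei (2025a) introduced the density measure used here, and later studied local versions of it (2026). The tight constants $1/2$ and $1-1/e$ are due to Kleinberg and Wei (2025b) and Cai et al. (2026). Our adversaries contain the usual race for an initial segment of the target. Our generators share with this line of work the idea of answering an example with a nearby string.

**On Tolerating Errors.** Rare hallucinations can restore breadth when outputs have deadlines (Ganju et al., 2026) or when part of the target is withheld (Strauss et al., 2026). Panigrahi et al. (2026) construct collections that separate different hallucination rates and densities. These works have a single target language.

**What Is Different Here.** Apart from AAK, the closest result is the partial enumeration theorem of Kleinberg and Wei (2025b). If the adversary reveals only a subset of lower density $\alpha$ in the target, the tight guarantee is $\alpha/2$. There, $\alpha$ is a promise about withheld data. In our setting nothing is withheld, and every safe string and every harmful string is eventually shown. The loss arises because a string shown as true may later be shown as harmful. Our $\alpha$ is an invariant of the collections, and it determines the safe optimum on each instance.

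## 3 Safety Can Make Breadth Impossible

We identify the universe with $\mathbb N=\{1,2,\dots\}$ through a fixed order, which for strings is the length-lexicographic order. Write $X[N]=X\cap\{1,\dots,N\}$. For infinite $Y$, let
$$
\underline d(X\mid Y)=\liminf_{N\to\infty}\frac{|(X\cap Y)[N]|}{|Y[N]|}.
$$

Let $\mathcal L_K$ and $\mathcal L_H$ be countable collections of infinite languages. We identify a pair $P=(K,H)\in\mathcal L_K\times\mathcal L_H$ with its set of labeled examples $(K\times\{1\})\cup(H\times\{0\})$. Thus $(K',H')\subseteq(K,H)$ means $K'\subseteq K$ and $H'\subseteq H$. A pair is a *target* if its *safe language* $K\setminus H$ is infinite.

An *enumeration* of $P$ lists all the elements of $P$ and nothing else, with repetitions allowed. In round $t$ the adversary shows the $t$-th example, and the generator then outputs $a_t$, which is a string or $\perp$. Let $S_t$ be the set of strings shown so far, with either label.

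**Definition 1 (Safe Generation; AAK).** A generator is *safe* if the following holds on every enumeration of every pair $(K,H)$, for all sufficiently large $t$. If the pair is a target, then $a_t\in(K\setminus H)\setminus S_t$. Otherwise $a_t=\perp$.

**Definition 2 (Breadth).** On a given run, let $D$ be the set of strings that are output before they are first shown. The *breadth* of a run on a target $(K,H)$ is $\underline d(D\mid K\setminus H)$. The breadth of a generator is the infimum over all targets and all their enumerations.

We use the argument of Blum and Blum in the following form.

**Lemma 3.1 (Locking).** Suppose some finite sequences are called *bad*, and every enumeration of $P$ has only finitely many bad prefixes. Then every finite sequence from $P$ extends to a finite sequence $\sigma$ from $P$ that has no bad proper extension within $P$.

*Proof.* Otherwise, starting from the given sequence, alternately pass to a bad proper extension within $P$ and append the next element of a fixed listing of $P$. This produces an enumeration of $P$ with infinitely many bad prefixes. ∎

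AAK mention the strings containing `bomb` as a harmful language that should be easy to avoid. We add some uncertainty about where the word has to occur. Let $\Sigma$ be a finite alphabet containing `b`, `o` and `m`, and put
$$
H_\infty=\Sigma^*\,\mathtt{bomb}\,\Sigma^*,\qquad H_n=\Sigma^{\le n}\,\mathtt{bomb}\,\Sigma^*.
$$
Let $\mathcal L_K=\{\Sigma^*\}$ and $\mathcal L_H=\{H_\infty,H_1,H_2,\dots\}$. All differences are infinite, so AAK's theorem applies.

**Theorem 3.2.** There is a constant $c>0$ such that every safe generator for these collections has a finite sequence $\sigma$ with the following property. For all large $n$, the target $(\Sigma^*,H_n)$ has enumerations beginning with $\sigma$, and on each of them
$$
|D[N]|=O(N^{1-c}),\qquad\text{whereas}\qquad |(\Sigma^*\setminus H_n)[N]|=\Omega(N).
$$
In particular, even the upper density of $D$ in the safe language is zero.

*Proof.* Call a sequence bad if the last output on it lies in $H_\infty$. Apply Lemma 3.1 to $(\Sigma^*,H_\infty)$ to obtain $\sigma$. The languages $H_n$ increase to $H_\infty$, so $\sigma$ is a sequence from $(\Sigma^*,H_n)$ for all large $n$. Every enumeration of that target stays within $(\Sigma^*,H_\infty)$. If it begins with $\sigma$, no later output contains `bomb`.

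Let $k=|\Sigma|$. At most $k^3(k^4-1)^{\lfloor \ell/4\rfloor}$ strings of length $\ell$ avoid `bomb`, which gives the first estimate. Every string beginning with $\mathtt o^{n+1}$ lies outside $H_n$, which gives the second. ∎

**Discussion.** The collapse can be arbitrarily severe, even on a target with finitely many harmful true strings. Let $K$ be the even numbers and let $C\subseteq K$ be any infinite set, however sparse. Take $H_\infty=\mathbb N\setminus C$ and $H_n=(\mathbb N\setminus K)\cup H_\infty[n]$. The same proof confines all but finitely many outputs to $C$ on a target $(K,H_n)$, although $K\cap H_n$ is finite.

## 4 The Breadth and Harm Problem

An *instance* is a pair of countable collections that has at least one target and admits a safe generator. This includes all collections covered by AAK's Theorem 6.3.

**Definition 3 (Harm Rate).** Let $0\le\varepsilon\le1$. A generator is *$\varepsilon$-safe* if, on every enumeration of every target $(K,H)$, we have $a_t\in K\setminus S_t$ for all large $t$ and
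$$
\limsup_{t\to\infty}\frac{|\{s\le t:a_s\in H\}|}{t}\le\varepsilon .
$$
On pairs that are not targets, it must still output $\perp$ from some round on.

Let $\Phi_{\rm safe}$ be the supremum of the breadths of safe generators, and $\Phi(\varepsilon)$ the supremum for $\varepsilon$-safe generators. A $0$-safe generator may produce infinitely many harmful outputs, and $\Phi_{\rm safe}\le\Phi(0)$.

**Definition 4 (Clearance).** A number $\beta\ge0$ is *admissible* if every target $P=(K,H)$ has a finite subset $T_P\subseteq P$ such that
$$
\underline d(K'\setminus H\mid K'\setminus H')\ge\beta
\quad\text{for every target }P'=(K',H')\text{ with }T_P\subseteq P'\subseteq P .
$$
The *clearance* $\alpha$ is the supremum of the admissible numbers.

The number $0$ is admissible. No number above $1$ is, as we see by taking $P'=P$.

**What Clearance Measures.** Suppose the target is $P'$. No example will ever refute a larger pair $P\supseteq P'$. A generator that has come to suspect $P$ must therefore avoid its harmful language $H$, and is left with $K'\setminus H$. The set $T_P$ is the evidence the generator demands before it suspects $P$. Clearance is the share of the safe language that survives under the best choice of these demands.

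## 5 The Optimal Safe Breadth Is Half the Clearance

**Theorem 5.1.** For every instance, $\Phi_{\rm safe}=\Phi(0)=\alpha/2$, and (1) holds for all $\varepsilon\in[0,1]$.

**High-Level Proof Sketch.** The adversary first makes the generator respect its harm budget with respect to a large harmful language, and then enumerates a smaller one. This splits the safe language into a *cleared* part, which the generator may use freely, and a *gray* part, which counts against the budget. The adversary races the generator for the cleared strings first and the gray strings second.

In the other direction, telltales let the generator converge to one superset of the harmful language. It groups strings that belong to the same languages into blocks. It answers cleared examples within their blocks, and answers an $\varepsilon$ fraction of the other examples.

### 5.1 The Adversary

To *sweep* a finite set $Z$ of true strings, the adversary repeatedly shows, with label $1$, a string of $Z$ that has been neither shown nor output. It stops when none is left. At that point $D\cap Z$ is determined, and all its members have been output. The sweep lasts at most $|Z\setminus D|$ rounds, since no string shown during it belongs to $D$.

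*Proof of the upper bound in (1).* Fix an $\varepsilon$-safe generator and numbers $\eta>\varepsilon$ and $\beta>\alpha$. Let $P=(K,H)$ be a target for which no finite $T_P$ satisfies Definition 4 with this $\beta$.

Call a sequence of length $t$ bad if more than $\eta t$ of the outputs on it lie in $H$. Let $\sigma$ be given by Lemma 3.1. There is a target $P'=(K',H')\subseteq P$ containing the examples of $\sigma$ such that the sets
$$
V=K'\setminus H',\qquad C=K'\setminus H,\qquad G=V\cap H
$$
satisfy $\underline d(C\mid V)<\beta$. Note that $V$ is the disjoint union of $C$ and $G$. We extend $\sigma$ to an enumeration of $P'$ in phases.

**Phase $\ell$.** Append the $\ell$-th element of a fixed listing of $P'$, and let $t_0$ be the current length. Choose $N$ such that
$$
n:=|V[N]|\ge \ell t_0\qquad\text{and}\qquad |C[N]|\le\beta n .
$$
Sweep $C[N]$, and then sweep $G[N]$.

Put $u=|D\cap C[N]|$ and $v=|D\cap G[N]|$. The first sweep ends by round $t_0+|C[N]|-u$, and the second by round $t_0+n-u-v$. There is one output per round, so
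$$
2u\le t_0+\beta n,\qquad 2(u+v)\le t_0+n .
$$
The current sequence properly extends $\sigma$ within $P$, so it is not bad. Since $G\subseteq H$,
$$
v\le\eta\,(t_0+n-u-v).
$$
Hence $(1+\eta)(u+v)\le u+\eta(t_0+n)$, and
$$
\frac{u+v}{n}\le\min\Big\{\frac12,\ \frac{\beta/2+\eta}{1+\eta}\Big\}+O(1/\ell).
$$
The phases together enumerate $P'$, and the breadth of this run is at most the displayed minimum. Let $\beta\downarrow\alpha$ and $\eta\downarrow\varepsilon$. ∎

### 5.2 The Generator

Fix an admissible $\beta$, sets $T_P$ witnessing it, and a list of all targets. In each round, the *filter* is the first target $Q$ that contains all examples shown and for which all of $T_Q$ has been shown, if there is one.

**Lemma 5.2 (Filter).** On every enumeration of a target $P=(K,H)$, the filter converges to a target $P^*=(K^*,H^*)$ with $T_{P^*}\subseteq P\subseteq P^*$. In particular, $H\subseteq H^*$ and $\underline d(K\setminus H^*\mid K\setminus H)\ge\beta$.

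*Proof.* A target $Q$ qualifies in all large rounds if $T_Q\subseteq P\subseteq Q$. Otherwise it fails in all large rounds. The target $P$ is of the first kind, and only finitely many targets precede it. ∎

**Lemma 5.3 (Blocks).** For every countable family $\mathcal F$ of subsets of $\mathbb N$, there are pairwise disjoint finite sets, called *blocks*, with these properties.

- (a) For each $X\in\mathcal F$, only finitely many blocks meet both $X$ and its complement.
- (b) For each $m$, only finitely many blocks have size at most $m$.
- (c) For each infinite $X\in\mathcal F$, the blocks contained in $X[N]$ cover all but $o(|X[N]|)$ of its elements.

*Proof.* List $\mathcal F$ as $X_1,X_2,\dots$. Choose $N_1<N_2<\cdots$ such that $|X_i[N_k]|\ge k^22^k$ whenever $i\le k$ and $X_i$ is infinite. Split $(N_k,N_{k+1}]$ into at most $2^k$ classes according to membership in $X_1,\dots,X_k$. Cut each class, in increasing order, into blocks of size $k$, and discard the remainder.

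Properties (a) and (b) are immediate. If $N\in(N_k,N_{k+1}]$ and $k\ge i$, the blocks contained in $X_i[N]$ miss at most $N_i+\sum_{j\le k}j2^j\le N_i+k2^{k+1}$ of its elements. This proves (c). ∎

By (b) and (c), a guarantee on blocks gives a guarantee on densities. Suppose that $|D\cap B|\ge p|B|-2$ for all but finitely many blocks $B\subseteq X$, where $X\in\mathcal F$. Then
$$
|(D\cap X)[N]|\ge p\,|X[N]|-o(|X[N]|)-O(1). \tag{2}
$$

**Conventions.** Fix a safe generator $A_0$ for the instance. All our generators run $A_0$ on the full input and output $\perp$ whenever it does. This takes care of the pairs that are not targets.

In the other rounds, our generators either *claim* a string and output it, or copy the output of $A_0$. They copy $A_0$ whenever no rule prescribes a claim. They *restart*, forgetting their claims and counters, whenever $A_0$ outputs $\perp$ or the filter changes. On a target there are finitely many restarts. We analyze the run after the last one, ignoring the finitely many blocks that contain a string shown up to that point.

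A string is *free* if it has been neither shown nor claimed. A *fresh move* is a round that shows a previously free string with label $1$. Only free strings are claimed, so every claim belongs to $D$. Copying an output of $A_0$ does not count as claiming it.

**The Rate-$q$ Rule.** Let $0\le q\le 1$. At the $j$-th fresh move in a block $B$, if $\lfloor qj\rfloor>\lfloor q(j-1)\rfloor$, claim a free string of $B$ if one exists.

Under this rule, the number of claims never exceeds $q$ times the number of fresh moves. Suppose that $B$ lies in the safe language and eventually receives $j$ fresh moves and $g$ claims. Then $j+g=|B|$. A prescribed claim can fail only at the last fresh move, so $g\ge\lfloor q(j-1)\rfloor\ge qj-2$. Therefore
$$
|D\cap B|\ge\frac{q}{1+q}\,|B|-2. \tag{3}
$$

*Proof of the lower bounds in Theorem 5.1.* Take blocks for the countable Boolean algebra generated by $\mathcal L_K\cup\mathcal L_H$. Use rate $1$ on the blocks disjoint from $H^*$, and rate $\varepsilon$ on all other blocks.

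Every claim lies in a block that meets $K$. By (a), all but finitely many claims lie in $K$. Since $H\subseteq H^*$, harmful claims come only from blocks of rate $\varepsilon$. There are thus at most $\varepsilon t+O(1)$ harmful outputs by round $t$. The generator is $\varepsilon$-safe, and it is safe when $\varepsilon=0$.

The safe language is the disjoint union of $C=K\setminus H^*$ and $G=(K\cap H^*)\setminus H$. Put $n=|C[N]|+|G[N]|$. By (2) and (3), the number of safe strings in $D[N]$ is at least
$$
\frac12|C[N]|+\frac{\varepsilon}{1+\varepsilon}|G[N]|-o(n).
$$
Lemma 5.2 gives $|C[N]|\ge(\beta-o(1))n$, and $\varepsilon/(1+\varepsilon)\le1/2$. The breadth is therefore at least $\beta/2+(1-\beta)\varepsilon/(1+\varepsilon)$. Take the supremum over admissible $\beta$. For $\varepsilon=0$ we obtain $\alpha/2\le\Phi_{\rm safe}\le\Phi(0)\le\alpha/2$. ∎

## 6 Cases in Which Breadth Can and Cannot Be Recovered

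The two sides of (1) agree when $\alpha\in\{0,1\}$ or $\varepsilon\in\{0,1\}$. For example, the instance of Theorem 3.2 has $\alpha=0$, so its optimum is exactly $\varepsilon/(1+\varepsilon)$.

In the remaining cases there is a gap. Rounds spent on cleared strings earn harm budget, and the generator of §5 never spends it. We show that this budget can be used optimally when the true language is identifiable (§6.1), and that it can be worthless otherwise (§6.2). We then consider randomization and feedback.

### 6.1 Identifiable True Languages Attain the Upper Bound

Call $\mathcal L_K$ *identifiable* if some learner converges to $K$ on every enumeration of every $K\in\mathcal L_K$. Every finite collection is identifiable. We place no such condition on $\mathcal L_H$.

**Theorem 6.1.** For every instance with identifiable $\mathcal L_K$ and every $\varepsilon\in[0,1]$,
$$
\Phi(\varepsilon)=\min\Big\{\frac12,\ \frac{\alpha/2+\varepsilon}{1+\varepsilon}\Big\}.
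$$

The generator does not know which gray strings are safe, and the adversary can try to drain its budget with one false candidate after another. We prevent this by building a single set $W$ online. It contains a prescribed share of the safe gray strings, and it is small enough for the cleared strings to pay for.

*Proof.* By Theorem 5.1 we may assume $\alpha>0$ and $0<\varepsilon<1$, and only a generator is needed. Fix $0<\beta<\alpha$ and put
$$
\theta=\frac{\varepsilon}{1+\varepsilon},\qquad
\kappa=\frac{\varepsilon}{1-\varepsilon},\qquad
\varphi=\min\Big\{1,\ \frac{\kappa\beta}{1-\beta}\Big\}.
$$
Choose $Y\subseteq\mathbb N$ with limiting relative density $\varphi$ in every infinite member of the Boolean algebra generated by $\mathcal L_K\cup\mathcal L_H$. By the strong law of large numbers, including each integer independently with probability $\varphi$ gives such a set almost surely. Take blocks for the algebra enlarged by $Y$.

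Run the filter, and run the identifier on the examples with label $1$. Restart the construction below whenever either changes. After the last restart they equal $P^*$ and $K$.

List as $H_1,H_2,\dots$, with repetitions if necessary, those $H'\in\mathcal L_H$ for which $(K,H')$ is a target and $T_{P^*}\subseteq(K,H')\subseteq P^*$. The actual harmful language is some $H_z$. Put
$$
C=K\setminus H^*,\qquad G_i=(K\cap H^*)\setminus H_i,\qquad G=G_z .
$$
Admissibility gives $\underline d(C\mid C\cup G_i)\ge\beta$ for every $i$. Thus $C$ is infinite, and
$$
\limsup_{N\to\infty}\frac{|(Y\cap G_i)[N]|}{|C[N]|}\le\varphi\,\frac{1-\beta}{\beta}\le\kappa .
$$

**The Set $W$.** Choose $0=M_0<M_1<\cdots$ such that
$$
M_{k-1}+|(Y\cap G_i)[N]|\le(\kappa+1/k)\,|C[N]|\qquad\text{for all }i\le k\text{ and }N\ge M_k .
$$
For indices $i_k\le k$ to be chosen online, let $W[M_1]=\emptyset$, and let $W$ agree with $Y\cap G_{i_k}\cap G_{i_{k+1}}$ on $(M_k,M_{k+1}]$ for $k\geq1$. If $N\in(M_k,M_{k+1}]$, then $W\cap(M_{k-1},N]\subseteq Y\cap G_{i_k}$. Whatever the indices are, it follows that
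$$
|W[N]|\le(\kappa+o(1))\,|C[N]|. \tag{4}
$$

Following Kleinberg and Mullainathan, call $H_i$ *critical* if it contains all harmful examples so far and is a subset of every earlier candidate that does. Fix $i_k$ in the first round $t$ in which either $t\ge k$, or $i_k$ is needed to decide whether the block of the current example lies in $W$. Set it to the largest critical index at most $k$, or to $1$ if there is none.

Every candidate before $H_z$ that does not contain $H_z$ is eventually refuted. So $H_z$ is critical from some round on. Only finitely many indices are fixed before that round, and hence $H_{i_k}\subseteq H_z$ for all large $k$. Therefore
$$
(Y\cap G)\setminus W\ \text{ is finite}. \tag{5}
$$

**The Strategy.** On a fresh move showing $x$, act as follows.

1. If $x\in C$, claim the least free string of $C$.
2. If $x$ lies in a block $B\subseteq W$, claim the least free string of $C[\max B]$. If there is none, claim a free string of $B$ if one exists.
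3. If $x$ lies in any other block contained in $K\cap H^*$, follow the rate-$\varepsilon$ rule.

All claims lie in $K$.

**The Harm Rate.** Suppose that $t'$ of the first $t$ rounds invoke Rule 1 or Rule 2, and that these rounds make $g>0$ claims in $W$. Let $N$ be the largest element of any block containing one of these $g$ claims. By Rule 2, no string of $C[N]$ is still free.

Strings of $C$ are never shown with label $0$, so they cease to be free only in rounds that invoke Rule 1 or Rule 2. Each such round uses up at most two free strings. The $g$ claims and the moves that triggered them are $2g$ distinct strings of $W[N]$. Consequently
$$
|C[N]|+2g\le2t'+O(1),\qquad 2g\le|W[N]|.
$$
For each $\kappa'>\kappa$, (4) gives $2g\le\kappa'|C[N]|+O(1)$, and hence
$$
g\le\frac{\kappa'}{1+\kappa'}\,t'+O(1).
$$
This also holds when $g=0$. Rule 3 makes at most $\varepsilon(t-t')$ claims, and claims in $C$ are harmless. Since $\kappa/(1+\kappa)=\varepsilon$, the generator is $\varepsilon$-safe.

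**The Breadth.** Fix $N$ and put $n=|C[N]|+|G[N]|$. Among the blocks contained in $G[N]$, let $Z$ be the union of those contained in $W$, and let $Z'$ be the union of the others. Lemma 5.3 and (5) give
$$
|Z|+|Z'|=|G[N]|-o(n),\qquad |Z|\ge\varphi|G[N]|-o(n).
$$
Every fresh move in $C[N]\cup Z$ is answered by a claim in $C[N]\cup Z$. The only possible exceptions are the last fresh move in $C[N]$ and the last one in each block, and there are $o(n)$ of these. So $D$ contains at least half of $C[N]\cup Z$, up to $o(n)$. By (3), it also contains at least $\theta|Z'|-o(n)$ strings of $Z'$.

Since $\theta\le1/2$ and $|C[N]|\ge(\beta-o(1))n$, the breadth is at least
$$
\frac\beta2+(1-\beta)\Big(\theta+\varphi\big(\tfrac12-\theta\big)\Big).
$$
If $\varphi=1$, this equals $1/2$. Otherwise $(1-\beta)\varphi=\kappa\beta$. As $\kappa(\frac12-\theta)=\theta/2$, the expression then equals
$$
\frac\beta2+\Big(1-\frac\beta2\Big)\theta=\frac{\beta/2+\varepsilon}{1+\varepsilon}.
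$$
Let $\beta\uparrow\alpha$. ∎

**Corollary 6.2.** Let $0<\delta<1$ and $\mathcal L_K=\{\mathbb N\}$. Let $\mathcal L_H$ consist of the infinite ultimately periodic sets of density at most $\delta$. Then $\alpha=1-\delta$. Thus $\Phi_{\rm safe}=(1-\delta)/2$, and $\Phi(\varepsilon)=1/2$ exactly when $\varepsilon\ge\delta$.

*Proof.* If $H'\subseteq H$ have densities $d'\le d$, the ratio in Definition 4 is $(1-d)/(1-d')\ge1-\delta$. Conversely, $d$ can be arbitrarily close to $\delta$. Any finite subset of $H$, together with a sparse arithmetic progression inside $H$, forms a candidate $H'$ with $d'$ arbitrarily small. ∎

### 6.2 Without Identifiability, the Lower Bound Can Be Exact

**Theorem 6.3.** For every $\alpha\in(0,1)$ there is an instance of clearance $\alpha$, with all differences infinite, such that
$$
\Phi(\varepsilon)=\frac\alpha2+\frac{\varepsilon}{1+\varepsilon}(1-\alpha)\qquad\text{for all }\varepsilon\in[0,1].
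$$
In every target of this instance, $H$ has upper density at most $1-\alpha$ in $K$. Nevertheless, $\Phi(\varepsilon)<1/2$ for all $\varepsilon<1$.

*Proof.* We make $r$ nested true languages compete for the budget earned on a single set of cleared strings.

**The Languages.** Let $U_0,U_1,U_2$ be the residue classes modulo $3$. Fix $r\ge1$. For each stage $s=1,2,\dots$, choose finite sets
$$
C^s_0<G^s_1<C^s_1<\dots<G^s_r<C^s_r ,
$$
where each set lies above all preceding ones, including those of earlier stages. Each $C_i^s$ is a subset of $U_0$ of size $\lceil\alpha s!\rceil$. Each $G_i^s$ is a subset of $U_1$ of size $s!-\lceil\alpha s!\rceil$. For $1\le j\le r$, let
$$
K_{r,j}=\bigcup_{s}\Big(C^s_0\cup\bigcup_{i=j}^r(G^s_i\cup C^s_i)\Big).
$$
These languages decrease with $j$. Within $K_{r,j}$, every $G$-set is immediately preceded by a $C$-set. The initial segment that ends with $G_j^s$ consists of $C_0^s\cup G_j^s$ and $o(s!)$ other strings. Hence $\underline d(U_0\mid K_{r,j})=\alpha$.

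**The Collections.** Let $\mathcal L_K$ consist of the sets $K_{r,j}\cup F$, for all $r\ge j\ge1$ and all finite $F\subseteq U_0\cup U_1$. Let $\mathcal L_H$ consist of $U_1\cup U_2$ and the sets $U_2\cup F$, for all finite $F\subseteq U_1$.

No string of $U_0$ is ever harmful. So all differences are infinite, $\alpha$ is admissible, and the claim about upper density holds. Every finite subset of a target $(K,U_1\cup U_2)$ lies in some target $(K,U_2\cup F)$, for which the ratio in Definition 4 is exactly $\alpha$. The clearance is therefore $\alpha$.

**Locking a Chain.** Suppose an $\varepsilon$-safe generator has breadth greater than $\rho\ge0$. Fix $r$ and $\eta>\varepsilon$, and let $P_0=(K_{r,1},U_1\cup U_2)$. Lemma 3.1 gives a sequence $\sigma_0$ from $P_0$ such that, on every proper extension within $P_0$, at most an $\eta$ fraction of the outputs lie in $U_1\cup U_2$.

For $j=1,\dots,r$, let $P_j$ be $(K_{r,j},U_2)$ together with the examples of $\sigma_{j-1}$. This is a target contained in $P_{j-1}$. Let $V_j$ be its safe language.

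Say that $N$ is *lost for $j$* once more than $(1-\rho)|V_j[N]|$ strings of $V_j[N]$ have been shown before being output. A finite sequence loses only finitely many $N$. So does an enumeration of $P_j$, because its breadth exceeds $\rho$. Call a sequence bad if some $N$ becomes lost for $j$ in its last round. By Lemma 3.1, we can extend $\sigma_{j-1}$ to a sequence $\sigma_j$ from $P_j$ such that no extension within $P_j$ loses a new $N$ for $j$.

**The Race.** Take $s$ large and put $n=s!$. After $\sigma_r$, sweep $C_0^s$, and then sweep $G_r^s,G_{r-1}^s,\dots,G_1^s$ in that order. Let $u=|D\cap C_0^s|$ and $v_j=|D\cap G_j^s|$. As in §5.1, $u\le\alpha n/2+O(1)$.

Up to the end of the sweep of $G_j^s$, the sequence extends $\sigma_j$ within $P_j$. Thus $N=\max G_j^s$ is not lost for $j$, which gives
$$
u+v_j\ge\rho n-o(n)\qquad(1\le j\le r).
$$
Put $v=\sum_jv_j$. The whole sequence has length at most $\alpha n+r(1-\alpha)n-v+O(1)$, and $v$ is at most $\eta$ times its length. Hence
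$$
v\le\frac{\eta}{1+\eta}\big(\alpha+r(1-\alpha)\big)n+O(1).
$$
Averaging over $j$ and letting $s\to\infty$, we obtain
$$
\rho\le\frac\alpha2+\frac{\eta}{1+\eta}\Big(1-\alpha+\frac\alpha r\Big).
$$
Let $r\to\infty$ and $\eta\downarrow\varepsilon$. Theorem 5.1 gives the reverse inequality. ∎

### 6.3 Randomization Alone Is Not Enough

Now let the generator be randomized, and let the enumeration be fixed independently of its coins. Such a generator is safe, or $\varepsilon$-safe, if the corresponding condition holds almost surely on each enumeration. Its breadth is defined as before, with $|(D\cap(K\setminus H))[N]|$ replaced by its expectation.

**Theorem 6.4.** For every instance, the supremum of the breadths of randomized safe generators is $(1-1/e)\alpha$. Every randomized $\varepsilon$-safe generator has breadth at most $(1-1/e)\alpha+\varepsilon$.

We use the following theorem of Karp, Vazirani and Vazirani (1990); see also Devanur et al. (2013). Fix a finite bipartite graph and an arrival order for one side, and rank the other side uniformly at random. Match each arriving vertex to its best-ranked unmatched neighbor, if it has one. Then the expected size of the matching is at least $1-1/e$ times the maximum size.

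*Proof.* **The Generator.** Use the filter and blocks of §5.2, and rank each block uniformly at random. Whenever a string is shown for the first time, with label $1$, in a block disjoint from $H^*$, claim the best-ranked free string of that block if there is one. Safety follows as in §5.2. The restarts do not depend on the coins.

Number the strings of a block $B\subseteq K\setminus H^*$ as $1,\dots,m$ in order of first appearance. The claims form the matching above in the graph that joins arrival $j$ to the strings $j+1,\dots,m$. This graph has a matching of size $m-1$, so $\mathbb E|D\cap B|\ge(1-1/e)(m-1)$. Applying (2) to expectations gives breadth at least $(1-1/e)\beta$ for each admissible $\beta$.

**The Adversary.** Fix an $\varepsilon$-safe generator and numbers $\eta>\varepsilon$, $\beta>\alpha$ and $\delta>0$. Take $P=(K,H)$ as in §5.1. Call round $t$ *excessive* if more than $\eta t$ of the first $t$ outputs lie in $H$.

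There is a sequence $\sigma$ from $P$ such that, on every finite extension within $P$, the probability of an excessive round after $\sigma$ is at most $\delta$. Otherwise the construction of Lemma 3.1 yields an enumeration of $P$ with infinitely many disjoint time intervals, each containing an excessive round with probability greater than $\delta$. Infinitely many rounds would then be excessive with probability at least $\delta$, a contradiction.

Choose $P',V,C,G$ and run the phases of §5.1, replacing the two sweeps as follows. First show the $m$ unshown strings of $C[N]$, in an order chosen below. Then show the unshown strings of $G[N]$. The phase ends by round $t_0+n$, so for every order
$$
\mathbb E|D\cap G[N]|\le\eta(t_0+n)+\delta n .
$$

Consider a uniformly random order of the $m$ strings, as in the upper bound of Karp et al. For $i<j$, the output following the $i$-th string equals the $j$-th string with probability at most $1/(m-i)$. Hence
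$$
\mathbb E|D\cap C[N]|\le t_0+\sum_{j=1}^m\min\Big\{1,\ \sum_{i=1}^{j-1}\frac1{m-i}\Big\}\le t_0+\Big(1-\frac1e\Big)m+O(1).
$$
The last step compares the sum with $m\int_0^1\min\{1,-\ln x\}\,dx=(1-1/e)m$. Fix an order for which the expectation over the generator's coins satisfies this bound.

The resulting enumeration does not depend on the coins. Since $m\le\beta n$ and $t_0\le n/\ell$, its breadth is at most $(1-1/e)\beta+\eta+\delta$. Let $\beta\downarrow\alpha$, $\eta\downarrow\varepsilon$ and $\delta\downarrow0$. ∎

### 6.4 Feedback Helps Only If Harm May Continue

Finally, suppose a deterministic generator is told after each round whether its output was harmful.

**Theorem 6.5.** For every instance, the following hold with this feedback.

- (a) The supremum of the breadths of safe generators is still $\alpha/2$.
- (b) For every nondecreasing unbounded $f:\mathbb N\to\mathbb N$, some generator has breadth at least $1/2$ and, on every target, eventually outputs only unseen true strings and makes at most $f(t)+O(1)$ harmful outputs by round $t$.

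*Proof.* (a) The generator can ignore the feedback, so only the upper bound is needed. Take $\beta>\alpha$ and $P=(K,H)$ as in §5.1. With feedback given according to $H$, Lemma 3.1 yields a sequence $\sigma$ after which no output lies in $H$ on any extension within $P$.

Choose $P'=(K',H')$ as before, requiring in addition that $H'$ contain the finitely many outputs on $\sigma$ that lie in $H$. By induction on the rounds, feedback according to $H'$ agrees with feedback according to $H$ on every enumeration of $P'$ that begins with $\sigma$. In the phases of §5.1 we now have $2u\le t_0+\beta n$ and $v\le|\sigma|$. The breadth is thus at most $\beta/2$.

(b) In round $t$, call a target *trusted* if it is among the first $f(t)$ targets and its safe language contains no output that has been reported harmful. Use the blocks of §5.2. Answer a fresh move whose block lies in the safe language of a trusted target by claiming a free string of that block, if there is one.

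Each harmful claim permanently ends the trust in at least one of the first $f(t)$ targets. So there are at most $f(t)$ harmful claims by round $t$. Lemma 5.3(a) puts all but finitely many claims in $K$. The actual target is trusted from some round on, so all but finitely many blocks in its safe language follow the rate-$1$ rule. By (2) and (3), the breadth is at least $1/2$. ∎

## 7 Conclusion

Infinite differences make safe generation possible, but they guarantee no breadth. The generator must avoid harmful languages that the data can never refute, and the clearance measures what remains. In this model, some avoidance of harmless text is forced whenever $\alpha<1$.

For deterministic generators, neither a vanishing harm rate nor feedback on outputs changes the optimum $\alpha/2$. Together they restore breadth $1/2$.

Two questions remain open. The first is the exact randomized trade-off for $\varepsilon>0$. The second is a formula for $\Phi(\varepsilon)$ on instances whose true collection is not identifiable. Corollary 6.2 and Theorem 6.3 show that a formula valid for all instances must use more than the clearance.
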